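\documentclass[journal, final]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{booktabs}

\newcommand{\hf}{\frac{1}{2}}
\newcommand{\q}{\mathsf{q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bF}{\mathbf{F}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Capacity of the Gaussian Relay Channel with Noises Correlated Across Time to Within One Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
This paper considers the real scalar three-node Gaussian relay channel in which the noise at the relay is correlated with past, present and future noise at the destination, as when one interferer reaches the two nodes with different delays. For finite-impulse-response links and jointly stationary noises with a piecewise continuous, uniformly positive definite spectral density, the capacity is determined to within $\hf\log_2(1+\pi e/3)=0.9718$ bits. The converse replaces the multiple-access cut by a bound involving a linear prediction error. The achievable scheme places a modulo precoder inside compress-and-forward. As a corollary, for fixed nonzero flat gains and an ideally band-limited common interference, the capacity grows as a multiple of $\hf\log_2\frac{1}{1-\rho_z^2}$ when the correlation $\rho_z$ tends to $\pm1$. The multiple is $1$ if the relay hears the interference first by a whole number of samples, $0$ for every other integer offset, and $\hf$ for every non-integer offset of either sign. Conventional block-based compress-and-forward and noisy network coding have bounded rates in this limit, so their gap to capacity can be unbounded.
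\end{abstract}

\section{Introduction}

In a relay channel, a third node listens to a source and transmits a signal of its own to help the destination. When the noises are Gaussian, white and independent, several relaying strategies come within a fixed number of bits of the capacity \cite{ADT, Chang, NNC}.

An interferer heard by both the relay and the destination makes their noises correlated. Achievable rates for this situation are given in \cite{Zhang}. Zhou and Yu \cite{ZhouYu} show that noisy network coding and compress-and-forward stay within $\hf\log_2 3$ bits of the cut-set bound if the quantizer is matched to the correlation. For relays with a digital link to the destination, \cite{Ayoughi} obtains a constant gap with multiple antennas, and \cite{Guo} gives a scalar scheme that achieves capacity under perfect correlation.

In these papers only simultaneous noise samples are correlated. An interferer, however, is rarely equidistant from two receivers. This paper asks what becomes of the constant-gap result when the interference arrives at the two nodes at different times, or through different filters. The relay then has a new option. Besides describing the noise after the fact, it may be able to act on the noise as it arrives at the destination.

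Parts of this problem have been studied. Bounds for relay channels with intersymbol interference and colored noise appear in \cite{Choudhuri}, and bounds for a relay that is told the interference in advance appear in \cite{Zaidi}. Closest in spirit is the helper problem \cite{Mallik, Philosof}, in which a node knows a white interference exactly but does not hear the source. Lattice strategies are known to be nearly optimal there. The relay in this paper sees the interference only causally, through a filter, and mixed with the source signal and with other noise. To our knowledge, no constant-gap result is available for this setting.

This paper gives a formula for the capacity that is accurate to $0.9718$ bits for all finite-impulse-response links and all jointly stationary noises satisfying the regularity conditions of Section~\ref{sec:model}. For simultaneous correlation the constant of \cite{ZhouYu} is smaller. With a timing offset, however, the cut-set expression of \cite{ZhouYu} need not be an upper bound, and the schemes analyzed there can be arbitrarily far from capacity. For an ideally band-limited interference this happens at every non-integer offset, even if the relay is the second to hear the interference.

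The achievable scheme is assembled from known parts: the modulo precoder of \cite{Tomlinson, Harashima} in the dithered minimum mean-square error form of \cite{ZSE, ESZ}, the use of a causal relay mapping as a channel input \cite{EHM, Kramer}, and the balancing of the quantization level in \cite{ZhouYu}. What is new is a converse and a choice of precoding filter that are governed by the same prediction problem, so that the two bounds match.

\section{Channel Model} \label{sec:model}

The source sends $X$, the full-duplex relay receives $Y_R$ and sends $X_R$, and the destination receives $Y$. All signals are real, and for $i\ge1$
\begin{align}
Y_R[i] &= (h_{SR}*X)[i] + Z_R[i],\\
Y[i] &= (h_{SD}*X)[i] + (h_{RD}*X_R)[i] + Z[i].
\end{align}
The three links are causal filters with memory at most $\nu<\infty$ and frequency responses $H_{SR}$, $H_{SD}$, $H_{RD}$. The inputs vanish for $i\le0$. In a code of length $n$, each input has expected energy at most $n$, and $X_R[i]$ is a function of $Y_R^{i-1}=(Y_R[1],\dots,Y_R[i-1])$. The capacity is denoted by $C$.

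The pair $(Z_R,Z)$ is a zero-mean stationary Gaussian process, independent of the message. Its $2\times2$ spectral density $\bS(\omega)$ is assumed to be piecewise continuous, with
\begin{equation} \label{regular}
\alpha\bI \preceq \bS(\omega) \preceq \beta\bI
\end{equation}
for some $0<\alpha\le\beta<\infty$. The spectrum of $Z$ alone is $S_Z$. All nodes know the filters and $\bS$. Logarithms are to base $2$, and $\langle f\rangle=\frac{1}{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$.

The main example is the \emph{offset model}. Here the links are scalar gains, each noise is white with unit variance, and
\begin{equation} \label{offset}
\mathbb{E}\big[Z[i]Z_R[k]\big]=\rho_z\sinc(i-k-\tau),
\end{equation}
where $|\rho_z|<1$, $\tau\in\mathbb{R}$ and $\sinc x=\sin(\pi x)/(\pi x)$. This describes an interference with a flat spectrum, ideally limited to the signal band, that reaches the relay $\tau$ samples before it reaches the destination. The off-diagonal entries of $\bS$ are $\rho_ze^{\pm j\omega\tau}$ for $|\omega|<\pi$, so (\ref{regular}) holds. The channel of \cite{ZhouYu} is the case $\tau=0$.

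\section{Within One Bit of the Capacity}

Suppose that the relay transmits white Gaussian noise. The quantity that controls the capacity turns out to be the accuracy with which the current relay symbol can be estimated from the \emph{past} of the relay's signals and the \emph{whole} of the destination's signal, once the source signal has been removed. Formally, let $N$ be a two-sided white Gaussian process of unit variance, independent of the noises, let $W=h_{RD}*N+Z$, and define
\begin{equation} \label{eps}
\eps^2=\Var\big(N[0]\,\big|\,\{N[k],Z_R[k]\}_{k<0},\{W[k]\}_{k\in\mathbb{Z}}\big).
\end{equation}
This is a standard linear prediction problem: $\eps^2$ is the first diagonal entry of the one-step prediction error covariance of the stationary process $(N,Z_R)-\mathbb{E}[(N,Z_R)|W]$.

Let $\mathcal{P}$ be the set of continuous even spectra $P\ge0$ with $\langle P\rangle\le1$. With $\mathbf{h}=(H_{SR},H_{SD})^T$, put
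\begin{align}
R_{RD}&=\hf\log\frac{1}{\eps^2},\\
R_{SD}(P)&=\left\langle\hf\log\left(1+\frac{P|H_{SD}|^2}{|H_{RD}|^2+S_Z}\right)\right\rangle,\\
R_{BC}(P)&=\left\langle\hf\log\left(1+P\,\mathbf{h}^\dagger\bS^{-1}\mathbf{h}\right)\right\rangle.
\end{align}

\begin{theo} \label{main}
For the relay channel of Section~\ref{sec:model}, let
\begin{equation} \label{Cbar}
\overline{C}=\sup_{P\in\mathcal{P}}\min\left\{R_{SD}(P)+R_{RD}+\hf,\;R_{BC}(P)\right\}.
\end{equation}
Then
\begin{equation}
\overline{C}-\hf\log\left(1+\frac{\pi e}{3}\right)\le C\le\overline{C}.
\end{equation}
The lower bound is achieved by compress-and-forward combined with scalar modulo precoding at the relay.
\end{theo}

The proof works with blocks of $n$ symbols, on which the links act as lower triangular Toeplitz matrices $\bH_{SR}$, $\bH_{SD}$, $\bH_{RD}$. Signals without an index now denote vectors of length $n$. For $N\sim\mathcal{N}(0,\bI)$ independent of $(X,Z_R,Z)$, write
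\begin{equation} \label{G}
Y_0=\bH_{SD}X+Z,\qquad G=Y_0+\bH_{RD}N.
\end{equation}
We call this the \emph{Gaussian model} when $X\sim\mathcal{N}(0,\bK)$, and in that model we set
\begin{align}
I_{SD}^{n}(\bK)&=I(X;G),\qquad I_{BC}^{n}(\bK)=I(X;Y_0,Y_R),\nonumber\\
\eps_{n,i}^2&=\Var\big(N[i]\,\big|\,N^{i-1},Y_R^{i-1},X,G\big)\nonumber\\
&=\Var\big(N[i]\,\big|\,N^{i-1},Z_R^{i-1},\bH_{RD}N+Z\big). \label{epsn}
\end{align}
The following lemma, proved in the Appendix, passes from blocks to spectra. Here $\bK_n(P)$ is the $n\times n$ Toeplitz covariance matrix with spectrum $P$.

\begin{lemma} \label{limits}
(a) $\eps_{n,i}\ge\eps>0$, and $\frac1n\sum_{i}\log(1/\eps_{n,i})\to R_{RD}$.

(b) For $P\in\mathcal{P}$, $\frac1nI_{SD}^n(\bK_n(P))\to R_{SD}(P)$ and $\frac1nI_{BC}^n(\bK_n(P))\to R_{BC}(P)$.

(c) If $\tr\bK\le n$, there is a $P\in\mathcal{P}$ with $I_{SD}^n(\bK)\le nR_{SD}(P)+\kappa$ and $I_{BC}^n(\bK)\le nR_{BC}(P)$, where $\kappa$ depends on neither $n$ nor $\bK$.
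\end{lemma}

\begin{IEEEproof}[Proof of Theorem~\ref{main}]
\emph{1) Upper bound.} Take any code of length $n$ with message $M$, and let $\bK=\mathbb{E}[XX^T]$. Draw $N$ independently of everything in the code. Give the destination the vector $G$ of (\ref{G}) together with $D=X_R-N$. Since $Y=G+\bH_{RD}D$,
\begin{equation} \label{genie}
I(M;Y)\le I(M;G)+h(D)-h(D|M,G).
\end{equation}
The channel from $X$ to $G$ has additive Gaussian noise and does not involve the relay, so $I(M;G)\le I_{SD}^n(\bK)$. Since $\mathbb{E}\|D\|^2\le2n$, we have $h(D)\le\frac n2\log(4\pi e)$. For the last term,
\begin{align}
h(D|M,G)&\ge\sum_{i}h\big(D[i]\,\big|\,M,G,D^{i-1},Y_R^{i-1}\big)\nonumber\\
&\stackrel{(a)}{=}\sum_{i}h\big(N[i]\,\big|\,M,G,N^{i-1},Y_R^{i-1}\big)\nonumber\\
&\stackrel{(b)}{=}\sum_{i}\hf\log(2\pi e\,\eps_{n,i}^2). \label{causal}
\end{align}
Step $(a)$ holds because $Y_R^{i-1}$ determines $X_R[1],\dots,X_R[i]$. Step $(b)$ holds because $M$ determines $X$ and is independent of $(N,Z_R,Z)$. Therefore
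\begin{equation} \label{UB1}
I(M;Y)\le I_{SD}^n(\bK)+\sum_i\log\frac{1}{\eps_{n,i}}+\frac n2.
\end{equation}
Moreover, $Y$ is a function of $(Y_0,Y_R)$, which gives
\begin{equation} \label{UB2}
I(M;Y)\le I_{BC}^n(\bK).
\end{equation}
By Lemma~\ref{limits}(a) and (c), $I(M;Y)\le n\overline{C}+\kappa$. Fano's inequality yields $C\le\overline{C}$.

\emph{2) The precoder.} Fix $P\in\mathcal{P}$, not identically zero, and a frame length $n$. Let $\bK=\bK_n(P)$, which is positive definite. In the Gaussian model, the estimate that attains (\ref{epsn}) is linear, so it can be split as
\begin{equation} \label{split}
\mathbb{E}\big[N[i]\,\big|\,N^{i-1},Y_R^{i-1},X,G\big]=f_i(N^{i-1},Y_R^{i-1})+g_i(X,G)
\end{equation}
with linear forms $f_i$ and $g_i$. The relay implements $f_i$. Let $\Delta=\sqrt{12}$, and let reduction modulo $\Delta$ take values in $[-\Delta/2,\Delta/2)$. Given a vector $T\in[-\Delta/2,\Delta/2)^n$ chosen before the frame starts, the relay sends
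\begin{equation} \label{precoder}
X_R[i]=\big(T[i]+f_i(X_R^{i-1},Y_R^{i-1})\big)\bmod\Delta.
\end{equation}
Define $V[i]=X_R[i]-f_i(X_R^{i-1},Y_R^{i-1})$. Then $V=T+\Delta L$ for an integer vector $L$, which is a function of $(T,Y_R)$.

Let $X\sim\mathcal{N}(0,\bK)$, and let $T$ be uniform and independent of $(X,Z_R,Z)$. By (\ref{precoder}), $X_R$ is then uniform on the cube, has covariance $\bI$, and is independent of $(X,Z_R,Z)$. Put $\tilde V[i]=N[i]-f_i(N^{i-1},Y_R^{i-1})$. It follows that
\begin{equation} \label{samecov}
\Cov(X,Y_R,Y,V)=\Cov(X,Y_R,G,\tilde V),
\end{equation}
and the vector on the right is Gaussian.

\emph{3) The rate over independent frames.} Suppose for now that frames have independent noises and do not interfere. They then form a memoryless relay channel with inputs $(X,T)$ and outputs $(Y_R,Y)$. On such a channel, for independent $X$ and $T$ and any test channel $p(\hat y_R|y_R,t)$, compress-and-forward achieves every rate below $\min\{R_1,R_2\}$ per frame, where
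\begin{align}
R_1&=I(X,T;Y)-I(Y_R;\hat Y_R|X,T,Y),\\
R_2&=I(X;Y,\hat Y_R|T).
\end{align}
This is \cite[Theorem~16.4]{EK}, or \cite[Theorem~1]{NNC}, carried over to continuous alphabets and a source power constraint by the usual discretization.

Let $\Sigma=\Cov(Y_R|X,G,\tilde V)$. This matrix is nonsingular, because for fixed $X$ the vector $(Y_R,G,\tilde V)$ is an invertible affine image of $(Z_R,Z,N)$. For $\q>0$ choose
\begin{equation}
\hat Y_R=(L,Q),\qquad Q=Y_R+E,
\end{equation}
where $E\sim\mathcal{N}(0,\q\Sigma)$ is independent of all other variables. The pair $(T,L)$ is equivalent to $V$, and
\[
h(T|X,Y)+H(L|X,T,Y)=h(V|X,Y).
\]
Hence
\begin{align}
R_1={}&I(X;Y)+n\log\Delta-h(V|X,Y)\nonumber\\
&-h(Q|X,Y,V)+h(E). \label{R1exact}
\end{align}
We bound these terms using (\ref{samecov}) and the fact that, for a given joint covariance, conditional differential entropy is largest in the Gaussian case. As $X$ is Gaussian, $I(X;Y)\ge I_{SD}^n(\bK)$. By (\ref{split}), $V[i]-g_i(X,Y)$ has variance $\eps_{n,i}^2$, so $h(V|X,Y)\le\sum_i\hf\log(2\pi e\,\eps_{n,i}^2)$. Finally, $h(Q|X,Y,V)$ is at most the entropy of $\mathcal{N}(0,(1+\q)\Sigma)$. Thus
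\begin{equation} \label{R1}
R_1\ge I_{SD}^n(\bK)+\sum_i\log\frac1{\eps_{n,i}}-\frac n2\log\left(\frac{\pi e}{6}\cdot\frac{1+\q}{\q}\right).
\end{equation}

For $R_2$, note that $T$ is independent of $X$, so
\begin{equation}
R_2=I(X;Y,V,Q)\ge I(X;G,\tilde V,Q),
\end{equation}
again by (\ref{samecov}). With $\Sigma'=\Cov(Y_R|G,\tilde V)$,
\begin{align}
I(X;Q|G,\tilde V)&=\hf\log\frac{\det(\Sigma'+\q\Sigma)}{\det((1+\q)\Sigma)}\nonumber\\
&\ge I(X;Y_R|G,\tilde V)-\frac n2\log(1+\q).
\end{align}
The triple $(G,\tilde V,Y_R)$ is equivalent to $(Y_0,N,Y_R)$, and $N$ is independent of $(X,Y_0,Y_R)$. Consequently,
\begin{equation} \label{R2}
R_2\ge I_{BC}^n(\bK)-\frac n2\log(1+\q).
\end{equation}

\emph{4) Returning to the actual channel.} Interference between frames is removed by $\nu$ idle symbols after each frame. For the remaining points, we temporarily let the relay and the destination share randomness.

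To make the noises independent, choose a spectral density $\bS'\succeq\bS$ that is a trigonometric polynomial and is close to $\bS$ in $L^1$. To construct one, interpolate between $\bS$ and $\beta\bI$ near the jumps to get a continuous periodic majorant, take a Fej\'er mean, and add a small multiple of $\bI$. The relay and the destination add to their observations the two components of a shared Gaussian process with spectrum $\bS'-\bS$. The resulting noise has finite memory. Hence, for $m$ large enough, the frames in each residue class modulo $m$ have independent noises, and we run a separate code on each class. This interleaving costs no rate. For fixed $n$, the right-hand sides of (\ref{R1}) and (\ref{R2}) are continuous in the noise covariance of one frame, so the loss from using $\bS'$ can be made arbitrarily small.

To meet the relay power constraint, add a shared uniform dither to $T$, modulo $\Delta$, before applying (\ref{precoder}). The dithered vector is uniform and independent of the dither, so $R_1$ and $R_2$ do not change. The active relay symbols are now i.i.d.\ with unit variance, whatever the codebook. After an arbitrarily small fraction of idle time is appended, the relay exceeds its energy budget with vanishing probability. It falls silent if it is about to do so, and we count this as an error. Lastly, fix a realization of the shared randomness whose error probability is no larger than the average.

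\emph{5) The gap.} Divide (\ref{R1}) and (\ref{R2}) by $n+\nu$ and let $n\to\infty$. By Lemma~\ref{limits}(a) and (b), the two rates fall short of the two terms in (\ref{Cbar}) by at most
\begin{equation}
\hf\log\left(\frac{\pi e}{3}\cdot\frac{1+\q}{\q}\right)\quad\text{and}\quad\hf\log(1+\q),
\end{equation}
respectively. At $\q^*=\pi e/3$ both equal $\hf\log(1+\pi e/3)$. Taking the supremum over $P$ completes the proof.
\end{IEEEproof}

\vspace{0.5em}
We next evaluate the formula for the offset model. Let
\begin{equation}
J=\hf\log\frac{1}{1-\rho_z^2},
\end{equation}
which is the mutual information rate between the two noises for every $\tau$.

\begin{corollary} \label{cor}
In the offset model (\ref{offset}),
\begin{equation} \label{RRD}
R_{RD}=\frac{1-\lambda}{2}\log(1+h_{RD}^2)+\frac{\lambda}{2}\log\left(1+\frac{h_{RD}^2}{1-\rho_z^2}\right)
\end{equation}
holds with $\lambda=0$ for integers $\tau\le0$, with $\lambda=\hf$ for $\tau=\hf$, and with $\lambda=1$ for integers $\tau\ge1$. Further, fix any real $\tau$ and any gains with $h_{RD}\ne0$ and $(h_{SR},h_{SD})\ne(0,0)$. As $|\rho_z|\to1$,
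\begin{equation} \label{prelog}
C=O(1)+\begin{cases}
0, & \tau=0,-1,-2,\dots\\
\hf J+(\tau-\hf)\log J, & \tau\notin\mathbb{Z}\\
J, & \tau=1,2,3,\dots
\end{cases}
\end{equation}
where the $O(1)$ term may depend on the gains and on $\tau$.
\end{corollary}

\begin{IEEEproof}
Equation (\ref{RRD}) is trivial for $h_{RD}=0$, so let $h_{RD}\ne0$. A delay by $\tau$ is an orthogonal operator on sequences, so
\[
Z_R[k]=\rho_z\sum_l\sinc(l-k-\tau)Z[l]+\sqrt{1-\rho_z^2}\,Z'[k],
\]
with $Z'$ white, of unit variance, and independent of $(Z,N)$. Also,
\[
Z=\frac{W}{1+h_{RD}^2}+\frac{h_{RD}\,U}{\sqrt{1+h_{RD}^2}},\qquad U=\frac{h_{RD}Z-N}{\sqrt{1+h_{RD}^2}},
\]
where $U$ is white, of unit variance, and independent of $(W,Z')$. Given $W$, the symbol $N[k]$ equals $-U[k]/\sqrt{1+h_{RD}^2}$ plus a known term, and $Z_R[k]$ is equivalent to
\[
U_R[k]=\sqrt\gamma\sum_l\sinc(l-k-\tau)U[l]\pm Z'[k],
\]
where
\begin{equation}
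\gamma=\frac{\rho_z^2}{1-\rho_z^2}\cdot\frac{h_{RD}^2}{1+h_{RD}^2}.
\end{equation}
Writing $p_\tau=\Var(U[0]\,|\,\{U[k],U_R[k]\}_{k<0})$, we obtain
\begin{equation} \label{epsp}
\eps^2=\frac{p_\tau}{1+h_{RD}^2}.
\end{equation}
Once the past of $U$ is subtracted, the past of $U_R$ is an observation of $(U[0],U[1],\dots)$ in unit white noise through the matrix $\sqrt\gamma\bA_\tau$, where $\bA_\tau=[\sinc(k+l+1-\tau)]_{k,l\ge0}$. Therefore
\begin{equation} \label{hankel}
p_\tau=\big[(\bI+\gamma\bA_\tau^2)^{-1}\big]_{00}.
\end{equation}

We also have the reflection identity
\begin{equation} \label{reflect}
p_\tau\,p_{1-\tau}=\frac{1}{1+\gamma},
\end{equation}
an instance of Geweke's decomposition \cite{Geweke}. To see it, put $U_R'=U_R/\sqrt{1+\gamma}$. The spectral density of $(U,U_R')$ has constant determinant $1/(1+\gamma)$, so by (\ref{szego}) in the Appendix its one-step prediction error covariance has the same determinant. That determinant is $p_\tau$ times the variance of $U_R'[0]$ given $\{U_R'[k],U[k+1]\}_{k<0}$. Since $\mathbb{E}[U_R'[i]U[k+1]]=\sqrt{\gamma/(1+\gamma)}\,\sinc(i-k-(1-\tau))$, the second factor is $p_{1-\tau}$.

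For integers $\tau\le0$ we have $\bA_\tau=0$ and $p_\tau=1$. By (\ref{reflect}), $p_\tau=(1+\gamma)^{-1}$ for integers $\tau\ge1$, and $p_{1/2}=(1+\gamma)^{-1/2}$. As $(1+\gamma)(1+h_{RD}^2)=1+h_{RD}^2/(1-\rho_z^2)$, this proves (\ref{RRD}).

Now let $\tau<\hf$ be a non-integer, and put $\theta=1-\tau$. Up to conjugation by a diagonal matrix of signs, $\bA_\tau$ is $\sin(\pi\theta)/\pi$ times the generalized Hilbert matrix $[1/(k+l+\theta)]_{k,l\ge0}$. We use its known diagonalization \cite{Rosenblum, Kalvoda}. For $\theta>\hf$, this matrix is unitarily equivalent to multiplication by $\pi/\cosh(\pi t)$ on $L^2((0,\infty),w_\theta(t)dt)$, where
\[
w_\theta(t)=\frac{2t\tanh(\pi t)}{\Gamma(\theta)^2}\left|\Gamma\left(\theta-\tfrac12+jt\right)\right|^2,
\]
and the equivalence maps the first coordinate vector to the constant $1$. Then (\ref{hankel}) becomes
\begin{equation}
p_\tau=\int_0^\infty\frac{w_\theta(t)\,dt}{1+\gamma\sin^2(\pi\tau)/\cosh^2(\pi t)}.
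\end{equation}
Let $\gamma\to\infty$, let $t_0=(\ln\gamma)/(2\pi)$, and let $\asymp$ denote equality up to positive factors bounded in terms of $\tau$. The range $t\le1$ contributes $O(1/\gamma)$. For $t\ge1$, Stirling's formula gives $w_\theta(t)\asymp t^{1-2\tau}e^{-\pi t}$, so the integrand is $\asymp\gamma^{-1/2}t^{1-2\tau}e^{-\pi|t-t_0|}$. Hence
\begin{equation} \label{pasym}
p_\tau\asymp\gamma^{-1/2}(\ln\gamma)^{1-2\tau}.
\end{equation}
By (\ref{reflect}), the same estimate holds for non-integers $\tau\ge\hf$. Since $\hf\log\gamma=J+O(1)$, it follows from (\ref{RRD}), (\ref{epsp}) and (\ref{pasym}) that $R_{RD}$ equals the right-hand side of (\ref{prelog}).

It remains to show that $C=R_{RD}+O(1)$. By concavity, $0\le R_{SD}(P)\le\hf\log(1+h_{SD}^2)$, so Theorem~\ref{main} gives $C\le R_{RD}+O(1)$. This settles the case $\tau=0$. For $\tau\ne0$,
\begin{align*}
\mathbf{h}^\dagger\bS^{-1}\mathbf{h}&=\frac{h_{SR}^2+h_{SD}^2-2\rho_zh_{SR}h_{SD}\cos\omega\tau}{1-\rho_z^2}\\
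&\ge\frac{(h_{SR}^2+h_{SD}^2)(1-|\cos\omega\tau|)}{1-\rho_z^2},
\end{align*}
and $\log(1-|\cos\omega\tau|)$ is integrable. Thus $R_{BC}(1)\ge J-O(1)\ge R_{RD}-O(1)$, and Theorem~\ref{main} gives $C\ge R_{RD}-O(1)$.
\end{IEEEproof}

\vspace{0.5em}
The middle case of (\ref{prelog}) includes negative $\tau$, where the relay hears the interference late. The reason it can still help is that the past samples at the two nodes interlace. Together they oversample a band-limited waveform, which makes its next sample largely predictable. Neither node holds both sets of samples, but (\ref{split}) lets each supply its own part of the prediction. The value $\hf$ is derived for the ideal band limitation in (\ref{offset}); other interference filters require their own evaluation of (\ref{eps}).

\section{Suboptimality of Block Relaying, Amplify-and-Forward and the Cut-Set Bound}

This section shows, within the offset model, that the classical schemes and the classical converse cannot deliver a constant gap. In the first two subsections, the gains are as in the second part of Corollary~\ref{cor} and $\tau\notin\{0,-1,-2,\dots\}$, so that $C\ge\hf J-O(\log J)$.

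\subsection{Block Relaying}

In the conventional forms of decode-and-forward, compress-and-forward and noisy network coding, time is divided into blocks of length $B$, the relay signal in a block depends only on earlier blocks, and $B\to\infty$. Consider any relay of this type, with arbitrary codebooks and quantizers.

If symbol $i$ is preceded by $r$ symbols of its own block, then (\ref{causal}) remains valid with $Y_R^{i-1-r}$ in place of $Y_R^{i-1}$. Withholding $r$ relay observations amounts to replacing $\tau$ by $\tau-r$, so the conditional variance is at least $p_{\tau-r}/(1+h_{RD}^2)$. The noise in $G$ is white with variance $1+h_{RD}^2$, and (\ref{UB1}) becomes
\[
R\le\hf\log(1+h_{SD}^2+h_{RD}^2)+\hf+\frac1{2B}\sum_{r=0}^{B-1}\log\frac1{p_{\tau-r}}.
\]
Jensen's inequality applied to (\ref{hankel}) gives
\[
1\le\frac1{p_{\tau-r}}\le1+\gamma\sum_{k\ge0}\sinc^2(k+1+r-\tau),
\]
and the right-hand side tends to $1$ as $r\to\infty$. In the limit $B\to\infty$, therefore,
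\begin{equation} \label{block}
R\le\hf\log(1+h_{SD}^2+h_{RD}^2)+\hf
\end{equation}
for every $\rho_z$. These schemes obtain a vanishing fraction of the capacity as $|\rho_z|\to1$, with all gains held fixed.

\subsection{Amplify-and-Forward}

A linear relay reacts quickly enough, but it needs power comparable to that of the interference in order to cancel it. Let $h_{RD}X_R=\bF Y_R$ for any strictly lower triangular $n\times n$ matrix $\bF$. This allows any number of taps and any time variation.

Because $Z_R$ is white and independent of $X$, the power constraint implies $\tr(\bF\bF^T)\le nh_{RD}^2$. So at most $4nh_{RD}^2$ singular values of $\bF$ exceed $\hf$. The effective noise is $Z+\bF Z_R$, and its standard deviation along a unit vector $u$ is at least $1-\|\bF^Tu\|$. By the Courant--Fischer theorem, at most $4nh_{RD}^2$ eigenvalues of its covariance are below $\frac14$. None is below $1-\rho_z^2$, since $Z$ has covariance $(1-\rho_z^2)\bI$ given the whole process $Z_R$. The received power is at most $(1+|h_{SD}|+|h_{RD}|)^2$, and bounding $h(Y)-h(Y|X)$ gives
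\begin{equation}
R_{AF}\le4h_{RD}^2J+\log(1+|h_{SD}|+|h_{RD}|)+1.
\end{equation}
For $0<h_{RD}^2<\frac18$, the gap $C-R_{AF}$ grows without bound as $|\rho_z|\to1$.

\subsection{The Cut-Set Bound}

By Corollary~\ref{cor}, the multiple-access term $\hf\log(1+(|h_{SD}|+|h_{RD}|)^2)$ used in \cite{ZhouYu} can be exceeded by any amount when there is an offset. A valid cut-set bound is obtained by merging the relay with the source or with the destination, and taking the smaller of the two capacities. As in the helper problem \cite{Mallik, Philosof}, this bound can be far too large.

Take $\tau=1$, $h_{SR}=0$, $h_{SD}=1$ and $h_{RD}^2=1-\rho_z^2$. A destination that sees $Y_R$ subtracts $\rho_zZ_R[i-1]$ and achieves at least $J$. A source that sees $Y_R$ knows this term before sending $X[i]$, and achieves at least $J-\hf\log(\pi e/6)$ by modulo precoding \cite{ESZ}. Yet $R_{SD}(P)\le\hf$ and $R_{RD}=\hf$, so Theorem~\ref{main} gives $C\le\frac32$ for every $\rho_z$.

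\section{Numerical Example}

Consider the offset model with $h_{SR}=0$ and $h_{SD}=h_{RD}=1$. The choice $P=1$ maximizes both terms in (\ref{Cbar}), with $R_{SD}=\hf\log\frac32$ and $R_{BC}=\hf\log(1+\frac1{1-\rho_z^2})$. Table~\ref{table} lists the intervals for $C$ given by Theorem~\ref{main} and (\ref{RRD}), rounded outward. By (\ref{block}), block relaying achieves at most $1.30$ bits in every entry. With an offset of half a sample and $1-\rho_z^2=10^{-4}$, the precoded scheme already achieves more than two and a half times that rate.

\begin{table}[t]
\centering
\caption{Intervals containing the capacity, in bits per symbol}
\label{table}
\begin{tabular}{cccc}
\toprule
$1-\rho_z^2$ & $\tau=0$ & $\tau=1/2$ & $\tau=1$\\
\midrule
$10^{-2}$ & $[0.32,\,1.30]$ & $[1.73,\,2.71]$ & $[2.35,\,3.33]$\\
$10^{-4}$ & $[0.32,\,1.30]$ & $[3.39,\,4.37]$ & $[5.67,\,6.65]$\\
$10^{-6}$ & $[0.32,\,1.30]$ & $[5.05,\,6.03]$ & $[8.99,\,9.97]$\\
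\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

For the scalar Gaussian relay channel with finite-impulse-response links and jointly stationary noises satisfying the conditions of Section~\ref{sec:model}, this paper determines the capacity to within one bit. A single prediction problem supplies both the converse and the relay's precoding filter. The offset model shows that the timing of a common interference can matter as much as its strength: a shift by a fraction of a sample can change the capacity by an unbounded amount, which conventional block relaying does not recover.

\appendix[Proof of Lemma~\ref{limits}]

We use the matrix form of Szeg\H{o}'s theorem \cite{WM}. Let a stationary vector process have a bounded, uniformly positive definite spectral density $\Phi$. Let $\Phi_n$ be the covariance of $n$ consecutive samples, and let $\Lambda$ be the one-step prediction error covariance. Then
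\begin{equation} \label{szego}
\lim_{n\to\infty}\frac1n\log\det\Phi_n=\log\det\Lambda=\langle\log\det\Phi\rangle.
\end{equation}

(a) In the two-sided model, $\{N[k]\}_{k\le0}$ is independent of the variables in (\ref{epsn}), and subtracting its contribution turns $W[1],\dots,W[n]$ into $\bH_{RD}N+Z$. So $\eps_{n,i}^2$ is the variance of $N[i]$ given $\{N[k]\}_{k<i}$, $Z_R^{i-1}$ and $W[1],\dots,W[n]$. After a shift by $i$, these variables are a subset of those in (\ref{eps}), and they exhaust them as $\min\{i,n-i\}\to\infty$. Thus $\eps\le\eps_{n,i}\le1$, and $\eps_{n,i}\to\eps$ in that limit.

By (\ref{regular}), $Z$ can be represented as having a white component of variance $\alpha$ that is independent of $Z_R$ and of the rest of $Z$. Revealing everything except this component and $N[0]$ shows that $\eps^2\ge(1+\|h_{RD}\|^2/\alpha)^{-1}>0$. The convergence of the average follows.

(b) Each mutual information is half the difference of the log-determinants of an output covariance and a noise covariance. These matrices agree with their stationary counterparts except in the rows and columns of the first $\nu$ time instants, and all their eigenvalues lie in a fixed compact subset of $(0,\infty)$. By eigenvalue interlacing, the log-determinants differ from the stationary ones by $O(1)$. Now apply (\ref{szego}), using $\det(\bS+P\mathbf{h}\mathbf{h}^\dagger)=(1+P\mathbf{h}^\dagger\bS^{-1}\mathbf{h})\det\bS$.

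(c) Let $P(\omega)=\frac1n\sum_{k,l}\bK_{kl}e^{-j\omega(k-l)}$, which belongs to $\mathcal{P}$. Concatenate independent $\mathcal{N}(0,\bK)$ blocks, and let $\bK^{(s)}$ be the covariance of a window of length $mn$ starting at position $s\in\{1,\dots,n\}$ of a block. The average of the $\bK^{(s)}$ is $\bK_{mn}(P)$.

Each window contains at least $m-1$ complete blocks. Expand the mutual information over the input blocks by the chain rule, and keep in each term only the outputs during that block. The earlier inputs are conditioned on and can be subtracted, so each complete block contributes at least $I_{BC}^n(\bK)$ to $I_{BC}^{mn}(\bK^{(s)})$. For $I_{SD}^{mn}(\bK^{(s)})$, the block is also disturbed by up to $\nu$ earlier symbols of $N$. Revealing them increases its term by at most their mutual information with the block's output given the inputs, which is at most $\kappa=\frac\nu2\log(1+\|h_{RD}\|^2/\alpha)$. So each complete block contributes at least $I_{SD}^n(\bK)-\kappa$. Both mutual informations are concave in the input covariance, and hence
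\begin{align*}
I_{SD}^{mn}(\bK_{mn}(P))&\ge(m-1)\big(I_{SD}^n(\bK)-\kappa\big),\\
I_{BC}^{mn}(\bK_{mn}(P))&\ge(m-1)I_{BC}^n(\bK).
\end{align*}
Divide by $m$, let $m\to\infty$, and use (b). \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{ADT}
A.~S. Avestimehr, S.~N. Diggavi, and D.~N.~C. Tse, ``Wireless network information flow: A deterministic approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~4, 2011.

\bibitem{Chang}
W.~Chang, S.-Y. Chung, and Y.~H. Lee, ``Gaussian relay channel capacity to within a fixed number of bits,'' arXiv:1011.5065, 2010.

\bibitem{NNC}
S.~H. Lim, Y.-H. Kim, A.~El~Gamal, and S.-Y. Chung, ``Noisy network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~5, 2011.

\bibitem{Zhang}
L.~Zhang, J.~Jiang, A.~J. Goldsmith, and S.~Cui, ``Study of Gaussian relay channels with correlated noises,'' arXiv:1002.3192, 2010.

\bibitem{ZhouYu}
L.~Zhou and W.~Yu, ``Capacity of the Gaussian relay channel with correlated noises to within a constant gap,'' arXiv:1110.4999, 2011.

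\bibitem{Ayoughi}
S.~A. Ayoughi and W.~Yu, ``Interference mitigation via relaying,'' arXiv:1707.02222, 2017.

\bibitem{Guo}
Y.~Guo, S.~C. Draper, and W.~Yu, ``Modulo quantization coding for primitive relay and diamond channels with correlated noises,'' arXiv:2606.22313, 2026.

\bibitem{Choudhuri}
C.~Choudhuri and U.~Mitra, ``Capacity bounds for relay channels with inter-symbol interference and colored Gaussian noise,'' arXiv:1103.0089, 2011.

\bibitem{Zaidi}
A.~Zaidi, S.~Kotagiri, J.~N. Laneman, and L.~Vandendorpe, ``Cooperative relaying with state available at the relay,'' arXiv:0711.4864, 2007.

\bibitem{Mallik}
S.~Mallik and R.~Koetter, ``Helpers for cleaning dirty papers,'' in \emph{Proc. Int. ITG Conf. Source and Channel Coding}, 2008.

\bibitem{Philosof}
T.~Philosof, R.~Zamir, U.~Erez, and A.~J. Khisti, ``Lattice strategies for the dirty multiple access channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~8, 2011.

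\bibitem{Tomlinson}
M.~Tomlinson, ``New automatic equaliser employing modulo arithmetic,'' \emph{Electron. Lett.}, vol.~7, 1971.

\bibitem{Harashima}
H.~Harashima and H.~Miyakawa, ``Matched-transmission technique for channels with intersymbol interference,'' \emph{IEEE Trans. Commun.}, vol.~20, no.~4, 1972.

\bibitem{ZSE}
R.~Zamir, S.~Shamai, and U.~Erez, ``Nested linear/lattice codes for structured multiterminal binning,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.

\bibitem{ESZ}
U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~11, 2005.

\bibitem{EHM}
A.~El~Gamal, N.~Hassanpour, and J.~Mammen, ``Relay networks with delays,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.

\bibitem{Kramer}
G.~Kramer, ``Information networks with in-block memory,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~4, 2014.

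\bibitem{EK}
A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}. Cambridge University Press, 2011.

\bibitem{Geweke}
J.~Geweke, ``Measurement of linear dependence and feedback between multiple time series,'' \emph{J. Amer. Statist. Assoc.}, vol.~77, 1982.

\bibitem{Rosenblum}
M.~Rosenblum, ``On the Hilbert matrix, II,'' \emph{Proc. Amer. Math. Soc.}, vol.~9, 1958.

\bibitem{Kalvoda}
T.~Kalvoda and P.~\v{S}\v{t}ov\'{\i}\v{c}ek, ``A family of explicitly diagonalizable weighted Hankel matrices generalizing the Hilbert matrix,'' \emph{Linear Multilinear Algebra}, vol.~64, 2016.

\bibitem{WM}
N.~Wiener and P.~Masani, ``The prediction theory of multivariate stochastic processes, I,'' \emph{Acta Math.}, vol.~98, 1957.

\end{thebibliography}

\end{document}
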